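# On the Ergodic Control of Ensembles with Zero Steady-State Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral action regulates the mean demand of an ensemble exactly, but can destroy unique ergodicity. We ask whether a non-linear design can provide both properties. We consider on–off agents, a non-integer reference, and deterministic, finite-dimensional, Lipschitz filters and controllers. Suppose that the loop is uniquely ergodic at a summable rate for one memoryless ensemble, and has zero steady-state error for all nearby finite-state ensembles. We prove that the filter and controller must then be exponentially sensitive to their initial state, which rules out every incrementally stable design. Conversely, an arbitrarily small rate of expansion suffices. One non-linear filter, followed by an integrator, gives zero error for all finite-state ensembles that satisfy a given noise bound and can be driven to either side of the reference. It gives exponential ergodicity for those that also forget their initial state.

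## 1 Introduction

An aggregator of interruptible loads makes two promises. To the grid, it promises that the total demand will average a contracted value. To each participant, it promises a long-run share that does not depend on how the system was initialised. The first promise is the classical task of integral action. The second is usually secured through unique ergodicity, that is, a unique attractive invariant measure for the closed loop.

Fioravanti et al. [2] found that these promises can conflict. A linear controller with a pole at one, behind a finite moving average, cannot be uniquely ergodic when the possible errors generate a discrete group. The sufficient conditions given there and in [3] ask for a stable, or incrementally stable, controller and filter. Kungurtsev, Marecek, Ghosh and Shorten [1] allow general non-linear filters and controllers, again under stability assumptions. In their illustration, a PI controller behind a non-linear filter is replaced by a lag controller, which gives up the guarantee of zero error.

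The generality of the model in [1] suggests a question: *can some other non-linear filter and controller keep both promises, and what must they look like?* We answer it for on–off agents, a non-integer reference, and deterministic Lipschitz designs in finite dimension.

- If ergodicity holds at a summable rate, and zero error survives small finite-state perturbations of the agents, then the design is exponentially unstable in the incremental sense (Theorem 5). Unlike the negative result of [2], this assumes no linearity, integrator or discreteness in the design.
- Arbitrarily slow expansion is enough, for all finite-state ensembles meeting the noise, authority and forgetting conditions of Section 2 (Theorem 7).

To our knowledge, neither statement has appeared before. Theorem 5 is in the spirit of the internal model principle [4]. Its proof combines Gordin's martingale decomposition [5], the principle that bounded fluctuations of an integer count force a periodic component [6], and a local entropy estimate in the style of [7]. Ergodicity and exact regulation are known to coexist for antithetic integral feedback [8], where the controller is itself random.

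The filter of Theorem 7 obtains its randomness from the agents. It is a pseudo-random generator with input [9], analysed by the second-moment method of the leftover hash lemma [10]. Fixing one hash key for a restricted family of sources is the idea of [11]. Related problems are extraction from small-space sources [12] and from sources that depend on the extractor [13]. Here one key must serve sources with any finite number of states, inside a feedback loop, from every initial condition.

## 2 The Closed Loop as an Iterated Random Function

There are $N$ agents with demands $y_i(k)\in\{0,1\}$. The total demand $y(k)=\sum_i y_i(k)$ is to be regulated to a reference $r\in(0,N)$.

We call the filter and controller together the *regulator*. Its state lies in a closed set $\mathbb X\subseteq\mathbb R^d$, and it broadcasts a real signal $\pi(k)$:
$$
\pi(k)=H(s(k)),\qquad s(k+1)=F_{y(k)}(s(k)).
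$$
The maps $H,F_0,\dots,F_N$ are globally Lipschitz. For a word $\mathbf y$ of demands, $F_{\mathbf y}$ denotes the corresponding composition.

An *ensemble* has a finite set $\mathcal E$ of joint internal states. Given $e(k)=e$ and $\pi(k)=\pi$, the demands are independent, and $y_i(k)=1$ with probability $p_i(e,\pi)$. The next state is drawn from a law depending on $e$, $\pi$ and the demands. All probabilities are Lipschitz in $\pi$, and the $p_i$ are bounded away from $0$ and $1$.

The agents are *independent* if each has its own internal state, and behaves according to that state, its own demand and the signal alone. This is the case considered in [1]. The ensemble is *memoryless* if $|\mathcal E|=1$.

Let $M_y(\pi)$ be the matrix whose $(e,e')$ entry is the probability of total demand $y$ and next state $e'$. An ensemble is *$\delta$-admissible* if
$$
\delta\le p_i\le 1-\delta,\qquad \sum_i p_i(e,-1)<r<\sum_i p_i(e,1)\quad\text{for all }e .
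$$
It is *forgetful* if, for some $n_0$, every product of $n_0$ matrices $M_y(\pi)$ has a strictly positive column. Memoryless ensembles are forgetful.

The pair $(e(k),s(k))$ is a Markov chain, whose transition operator we denote by $P$.

## 3 Regulation, Ergodicity and Expansion

Write $\|f\|=\sup|f|+\operatorname{Lip}(f)$. The letters $C$ and $c$ denote positive constants that may change from line to line.

**Definition 1.** The loop has *zero steady-state error* if $\frac1n\sum_{k<n}\mathbb E\,y(k)\to r$ from every initial state.

This concerns the true demand, not the output of the filter.

**Definition 2.** The loop is *summably ergodic* if there are an invariant probability measure $\mu$, a continuous $V\ge1$, a constant $C$ and a summable sequence $\rho(k)\ge0$ such that
$$
|P^kf-\mu f|\le\rho(k)\|f\|\,V,\qquad P^kV\le\rho(k)V+C \tag{1}
$$
for all $k$ and all bounded Lipschitz $f$. It is *exponentially ergodic* if $\rho$ can be taken to decay exponentially.

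The measure $\mu$ is then unique and attractive. Applying the second inequality to truncations of $V$ gives $\mu V\le C$.

**Definition 3.** The *expansion rate* of a regulator is
$$
\lambda=\lim_{k\to\infty}\ \max_{|\mathbf y|=k}\operatorname{Lip}(F_{\mathbf y})^{1/k}.
$$
The regulator is *incrementally stable* if $|F_{\mathbf y}s-F_{\mathbf y}s'|\le\beta(|s-s'|,|\mathbf y|)$ for some $\beta$ of class $\mathcal{KL}$.

We use the following form of Harris' theorem, in which $\|\nu\|_V=\int V\,d|\nu|$.

**Proposition 4** ([14]). *Let $Q$ be a Markov kernel and $V\ge1$ a function with $QV\le\kappa V+C_0$, where $\kappa<1$. Suppose that, for some $C_1>2C_0/(1-\kappa)$, the measures $Q(w,\cdot)$ with $V(w)\le C_1$ dominate a common non-zero measure. Then $Q$ has a unique invariant probability measure $\bar\nu$, with $\bar\nu V<\infty$, and $\|Q^k(w,\cdot)-\bar\nu\|_V\le Ce^{-ck}V(w)$.*

## 4 Main Results

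We first show that instability is necessary.

**Theorem 5.** *Let $r\notin\mathbb Z$. Consider a regulator and a memoryless ensemble, called nominal, with probabilities $p_i(\pi)$. Assume that:*

*(i) the nominal loop is summably ergodic, with invariant measure $\mu$;*

*(ii) for some $\theta>0$, the loop has zero steady-state error for every ensemble of independent agents with $|p_i(e,\pi)-p_i(\pi)|\le\theta$ for all $i,e,\pi$.*

*Then there are $\varepsilon,\gamma>0$ such that the following holds almost surely in the nominal loop started from $\mu$. For every large $k$, there are $s'\in\mathbb X$ and $j\le k$ with*
$$
|s'-s(0)|\le e^{-\gamma k},\qquad \big|H(F_{y(0)\cdots y(j-1)}s')-\pi(j)\big|>\varepsilon. \tag{2}
$$
*In particular, $\lambda\ge e^\gamma>1$, and the regulator is not incrementally stable.*

*Proof.* The symbols $P$ and $\mathbb E$ refer to the nominal loop. Put $\bar y(s)=\sum_ip_i(H(s))$ and $\xi_i(k)=y_i(k)-p_i(\pi(k))$. By (ii) applied to the nominal ensemble, $\mu\bar y=r$. Hence
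$$
U=\sum_{k\ge0}(P^k\bar y-r)\qquad\text{satisfies}\qquad |U|\le CV,\quad U=\bar y-r+PU. \tag{3}
$$

**Step 1: test ensembles.** Fix $m\ge0$, an agent $i_*$, Lipschitz functions $\varphi_0,\dots,\varphi_m:\mathbb R\to[0,1]$, and small real numbers $\theta_{it}$ for $i\le N$ and $0\le t\le m$.

Give each agent a clock counting modulo $L>m+1$, and start all clocks at phase $0$. Agent $i_*$ also has a flag $g$. The flag equals $1$ at phase $0$, and after each phase $t<m$ it is set to $0$ with probability $1-\varphi_t(\pi)$. At phase $t\le m$, agent $i$ is on with probability
$$
p_i+\theta_{it}\,g_{it}\,p_i(1-p_i).
$$
Here $g_{i_*m}=g\,\varphi_m(\pi)$, and all other $g_{it}$ equal $1$. At later phases the agents behave nominally.

Average out the flag. The law of the demands over one period then has density
$$
\Lambda=\prod_{i\le N,\;t\le m}\big(1+\theta_{it}\Phi_{it}\,\xi_i(t)\big)
$$
with respect to the nominal law. Here $\Phi_{i_*m}=\Phi:=\prod_{t\le m}\varphi_t(\pi(t))$, and all other $\Phi_{it}$ equal $1$. Take the $\theta_{it}$ so small that (ii) applies and $\Lambda\le2$.

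The functions $G_k(s)=\mathbb E_s[\Lambda\,(y(k)-r)]$ are bounded and Lipschitz, and do not depend on $L$. By (1) and the Markov property at time $m+1$,
$$
|G_k|\le C\rho(k-m-1)V\qquad(k>m).
$$

Let $\nu_j$ be the law of $s(jL)$ in the perturbed loop, started from a fixed state. Then $\nu_{j+1}V\le2(\rho(L)\nu_jV+C)$, so $\nu_jV$ is bounded uniformly in $j$ and in all large $L$. Since $\mathbb E_s\Lambda=1$, (1) also gives
$$
|\nu_jf-\mu f|\le C\rho(L-m-1)\|f\|\qquad(j\ge1).
$$

The expected total error in period $j$ is $\sum_{k<L}\nu_jG_k$. By (ii), its Cesàro mean in $j$ tends to zero. Therefore, for $m<n<L$,
$$
\Big|\sum_{k<n}\mu G_k\Big|\le C\rho(L-m-1)\sum_{k<n}\|G_k\|+C\sum_{k\ge n}\rho(k-m-1).
$$
Let $L\to\infty$ and then $n\to\infty$. We obtain $\sum_k\mu G_k=0$, that is,
$$
\mathbb E_\mu\Big[\Lambda\Big(\sum_{k\le m}(y(k)-r)+U(s(m+1))\Big)\Big]=0. \tag{4}
$$

**Step 2: a conservation law.** Equation (4) is a polynomial identity in the $\theta_{it}$ on a neighbourhood of zero, so every coefficient vanishes.

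Take a non-empty set $S$ of agents, choose $i_*\in S$, and put $\xi_S=\prod_{i\in S}\xi_i$. For any $A\subseteq\{1,\dots,N\}\times\{0,\dots,m-1\}$, the coefficient indexed by $A\cup(S\times\{m\})$ gives
$$
\mathbb E_\mu\Big[\big(y(m)+U(s(m+1))\big)\,\xi_S(m)\,\Phi\prod_{(i,t)\in A}\xi_i(t)\Big]=0. \tag{5}
$$
The other terms of (4) drop out because $\xi_S(m)$ has conditional mean zero given the past.

We have $y_i=\xi_i+p_i(\pi)$, and factors $p_i(\pi(t))$ can be absorbed into $\varphi_t$. Thus (5) remains true with $\prod_Ay_i(t)$ in place of $\prod_A\xi_i(t)$.

Now pass to the two-sided stationary process, and let
$$
\mathcal G_k=\sigma\big(\pi(j),\,j\le k;\ y_i(j),\,j<k,\ i\le N\big),\qquad
\mathcal G_k^+=\mathcal G_k\vee\sigma\big(y_i(k),\,i\le N\big).
$$
Put $B=y(0)+U(s(1))$. Shift (5) back by $m$ steps. As $m$, the $\varphi_t$ and $A$ vary, the functions $\Phi\prod_Ay_i(t)$ form a multiplicative family generating $\mathcal G_0$. Hence
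$$
\mathbb E[B\,\xi_S(0)\mid\mathcal G_0]=0\qquad\text{for all }S\neq\emptyset .
$$

Given $\mathcal G_0$, the demands $y_i(0)$ are independent and non-degenerate. The $\xi_S(0)$, together with the constant $1$, form an orthogonal basis of the functions of these demands. It follows that $\mathbb E[B\mid\mathcal G_0^+]=\mathbb E[B\mid\mathcal G_0]$.

By (3), the conditional mean of $B$ given $s(0)$ and the whole past is $r+U(s(0))$. Writing $\bar U(k)=\mathbb E[U(s(k))\mid\mathcal G_k]$, we conclude that
$$
y(0)+\mathbb E[U(s(1))\mid\mathcal G_0^+]=r+\bar U(0). \tag{6}
$$

**Step 3: the signal is not predictable.** Suppose that $\pi(1)$ were $\mathcal G_0^+$-measurable up to null sets. Then $\mathcal G_1=\mathcal G_0^+$, and (6) reads $\bar U(1)=\bar U(0)+r-y(0)$. Demands are integers, so by stationarity
$$
\bar U(k)-\bar U(0)\equiv kr\pmod 1. \tag{7}
$$

By (1) and density, $P^kf\to\mu f$ in $L^1(\mu)$ for every bounded measurable $f$. The stationary process is therefore mixing. Consequently $(\bar U(0),\bar U(k))$ converges in law to an independent pair, and the left side of (7) converges in law modulo $1$. The right side does not, because $r\notin\mathbb Z$.

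Thus, with positive probability, the conditional law of $\pi(1)$ given $\mathcal G_0^+$ is not a point mass.

**Step 4: sensitivity.** Define the stationary sequence
$$
c_j=\max\Big\{\tfrac12,\ \sup_{a\in\mathbb R}\mathbb P\big(|\pi(j)-a|\le\varepsilon\mid\mathcal G_{j-1}^+\big)\Big\}.
$$
By Step 3, we can fix $\varepsilon>0$ so that $h=-\mathbb E\log c_1>0$. Let
$$
\mathcal B_k=\big\{s'\in\mathbb X:\ |H(F_{y(0)\cdots y(j-1)}s')-\pi(j)|\le\varepsilon\ \text{ for }1\le j\le k\big\}.
$$

For fixed $s'$, the quantity $H(F_{y(0)\cdots y(j-1)}s')$ is $\mathcal G_{j-1}^+$-measurable. Hence $\mathbf 1[s'\in\mathcal B_k]/(c_1\cdots c_k)$ is a non-negative supermartingale for $(\mathcal G_k^+)$. So is its integral in $s'$, namely $\mu(\mathcal B_k)/(c_1\cdots c_k)$, which is therefore almost surely bounded. The ergodic theorem now gives
$$
\limsup_{k\to\infty}\tfrac1k\log\mu(\mathcal B_k)\le-h\quad\text{almost surely}.
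$$

By the differentiation theorem for measures on $\mathbb R^d$, for $\mu$-almost every $s$ the ball of radius $t\le1$ about $s$ has measure at least $c(s)t^d$, with $c(s)>0$. Take $\gamma=h/(d+1)$. For large $k$, the ball of radius $e^{-\gamma k}$ about $s(0)$ has larger measure than $\mathcal B_k$. It therefore contains a point $s'\notin\mathcal B_k$, which proves (2). The last two assertions follow from (2), since $H$ is Lipschitz. ∎

**Remark 6.** The test ensembles are periodic, and so are not forgetful. If agents may share a clock, it suffices to assume zero error for the *forgetful* ensembles within $\theta$ of the nominal one.

To see this, let each period last $L$ or $L+1$ steps according to a fair coin. The ensemble is then forgetful, since the state with phase $0$ and flag $1$ can be reached from any state in any sufficiently large number of steps. The error per period gains a term $\frac12\nu_jG_L$, which the tail bound covers. Moreover, $J$ periods last $J(L+\frac12)+O(\sqrt J)$ steps in $L^1$. Step 1 therefore still yields (4).

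We now construct a regulator with both properties. Fix $r\notin\mathbb Z$, $\delta\in(0,\frac12)$, and integers $K\ge1$ and $T\ge12/\delta$. Write $r=\lfloor r\rfloor+\sum_{j\ge1}r_j2^{-j}$ in binary.

Let $\Omega=\{0,1\}^{\mathbb N}$, embedded in $\mathbb R$ by $u\mapsto\sum_i2u_i3^{-i}$. We write $\oplus$ for digitwise addition modulo $2$, and call the fair-coin measure on $\Omega$ *uniform*. A *key* is an element $\alpha=(\alpha^0,\dots,\alpha^T)$ of $\Omega^{T+1}$.

The filter has state $(u,v,t)\in\Omega\times\Omega\times\{0,\dots,T\}$ and output
$$
\hat y=y+r-R,\qquad R=\lfloor r\rfloor+v_1.
$$
At each step it updates its state as follows.

1. Replace $u$ by $u\oplus(y\bmod2)\,\alpha^t$.
2. If $t>0$, decrease $t$ by one.
3. Otherwise, *read* the pair $(u_1,u_2)$ and delete these two digits from $u$. Set $t$ to $T-1$ plus the first digit read. If the second digit read is $0$, delete the first digit of $v$. If it is $1$, *reset* $v$ to $(r_1,r_2,\dots)$.

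Reads thus end cycles of $T$ or $T+1$ steps. The controller is an integrator with state $x\in\mathbb Z$ and a saturated output:
$$
x(k+1)=x(k)+r-\hat y(k)=x(k)+R(k)-y(k),\qquad \pi=\max\{-1,\min\{1,x/K\}\}.
$$

**Theorem 7.** *This regulator is Lipschitz on a closed subset of $\mathbb R^4$, and $\lambda\le9^{1/T}$. For almost every key, the following hold simultaneously for all $\delta$-admissible ensembles, whatever their number of states:*

*(a) from every initial state, $\frac1n\sum_{k<n}y(k)\to r$ almost surely, so the steady-state error is zero;*

*(b) if the ensemble is forgetful, the loop is exponentially ergodic, and each $\frac1n\sum_{k<n}y_i(k)$ converges almost surely to a constant independent of the initial state.*

*Proof.* In $k$ steps there are at most $\bar n=\lfloor k/T\rfloor+1$ reads.

Two regulator states at distance less than $3^{-2\bar n-2}$ share $t$, $x$ and the first $2\bar n+2$ digits of $u$ and $v$. Under a common word of $k$ demands they make the same reads, and their distance is multiplied by at most $C9^{\bar n}$. For any other pair, the distance increases by at most $C(k+1)$. Hence $\operatorname{Lip}(F_{\mathbf y})\le C(k+1)9^{k/T}$ for $|\mathbf y|=k$, which proves the first assertion.

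Write $w=(e,x,v,t)$ for the state of the loop without $u$. The *ideal loop* is the Markov chain for $w$ in which the pairs read are replaced by independent uniform pairs. Let $\bar P$ be its kernel.

**Step 1: the digits become uniform.** For $k\ge1$, put $m=\lceil k/T\rceil+1$. Let $b$ be the list of pairs read before time $k$, let $w=w(k)$, and let $z$ consist of the first $m$ digits of $u(k)$. We claim that, for almost every key and every $\delta$-admissible ensemble,
$$
\sum_{b,w,z}\big|\mathbb P(b,w,z)-2^{-m}\mathbb P(b,w)\big|\le Ce^{-\delta k/4}. \tag{8}
$$
The constant may depend on the key and on $|\mathcal E|$, but not on $k$ or the initial state.

Fix $\mathcal E$ and $k$. A *script* $\sigma$ consists of:

- $t(0)$, the first $\bar n+1$ digits of $v(0)$, and $x(0)$ clipped to $[-K-Nk,K+Nk]$;
- a list $b$ of pairs for which the timer makes exactly $n=|b|$ reads in $k$ steps;
- the states $e(0)$ and $e(k)$, and the total $Y=\sum_{j<k}y(j)$.

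For each $t(0)$ there are at most $4^{\bar n}$ such lists, so there are at most $Ck^28^{k/T}$ scripts. Given the initial state and $b$, the value of $w(k)$ corresponds bijectively to $(e(k),Y)$.

A script determines the timers $t(j)$, the values $R(j)$, and the number $n_j$ of reads before step $j$. Together with a demand word, it also determines the signals $\pi(j)$ for $j<k$. For $q\in\mathbb F_2^k$, define
$$
a_\sigma(q)=\sum\big[M_{y(0)}(\pi(0))\cdots M_{y(k-1)}(\pi(k-1))\big]_{e(0),e(k)},
$$
where the sum is over demand words with parities $q$ and total $Y$. This is a probability in the loop whose reads are prescribed to be $b$. It does not depend on the key.

Given the past, each parity has probability at most $1-\delta$. Therefore
$$
\sum_qa_\sigma(q)^2\le\max_qa_\sigma(q)\le(1-\delta)^k. \tag{9}
$$

Number the digits of $u$ by their positions at time $0$, and set $\alpha_i^t=0$ for $i\le0$. Define, in $\mathbb F_2$,
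$$
\zeta_i=u_i(0)+\sum_{j<k}q_j\,\alpha^{t(j)}_{i-2n_j},\qquad 1\le i\le2n+m .
$$
By induction over the reads, a demand word with parities $q$ makes the true filter read $b$ and end with digits $z$ if and only if $\zeta=(b,z)$. Expanding this condition in characters gives
$$
\mathbb P(b,w,z)=2^{-2n-m}\sum_{A\subseteq\{1,\dots,2n+m\}}(-1)^{\sum_{i\in A}(u_i(0)+(b,z)_i)}\;\hat a_\sigma(\omega_A),
$$
where
$$
\hat a(\omega)=\sum_qa(q)(-1)^{q\cdot\omega},\qquad \omega_A(j)=\sum_{i\in A}\alpha^{t(j)}_{i-2n_j}.
$$

The sets $A\subseteq\{1,\dots,2n\}$ contribute exactly $2^{-m}\mathbb P(b,w)$. So, for every initial state, the left side of (8) is at most
$$
\Delta_k=\sum_\sigma2^{-2n}\sum_{A:\ \max A>2n}\ \sup|\hat a_\sigma(\omega_A)|,
$$
where the supremum is over all $\delta$-admissible ensembles on $\mathcal E$.

Now let the key be uniformly random, and suppose $\max A>2n$. The linear form $\omega_A(j)$ involves only the sequence $\alpha^{t(j)}$, and its last digit has index $\max A-2n_j\ge1$. The pairs $(t(j),n_j)$ are distinct for distinct $j$. The $k$ forms are therefore linearly independent, and $\omega_A$ is uniform on $\mathbb F_2^k$. For a single ensemble, Parseval's identity and (9) give
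$$
\mathbb E_\alpha|\hat a_\sigma(\omega_A)|\le(1-\delta)^{k/2}.
$$

It remains to handle the supremum. The vector $a_\sigma$ is a polynomial of degree $k$ in the $D=(2K+1)(N+1)|\mathcal E|^2$ entries of the relevant matrices $M_y(\pi)$. As the ensemble varies, these vectors span a space of dimension at most $(k+1)^D$.

Choose among them a basis whose determinant has at least half the supremal absolute value (a barycentric spanner [15]). By Cramer's rule, each of the vectors has coordinates of modulus at most $2$ in this basis. Hence
$$
\mathbb E_\alpha\sup|\hat a_\sigma(\omega_A)|\le2(k+1)^D(1-\delta)^{k/2}.
$$
Summing over scripts and over at most $2^{2n+m}$ sets $A$, we find
$$
\mathbb E_\alpha\Delta_k\le C(k+1)^{D+2}\,16^{k/T}e^{-\delta k/2}.
$$

Since $(\log16)/T\le(\log 16)\delta/12<\delta/4$, the series $\sum_ke^{\delta k/4}\Delta_k$ converges for almost every key. There are only countably many values of $|\mathcal E|$, so the claim follows. Fix such a key from now on.

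**Step 2: regulation.** First consider the ideal loop. Between consecutive resets, a $j$-th cycle occurs with probability $2^{1-j}$. It has $R=\lfloor r\rfloor+r_j$ and mean length $T+\frac12$. The renewal–reward theorem gives
$$
\frac1n\sum_{k<n}R(k)\to r \tag{10}
$$
almost surely. The time to the first reset has uniformly bounded mean, so (10) also holds in expectation, uniformly in the initial state.

In the true loop, a pair read at step $k$ equals $(u_1,u_2)(k)$ plus a term depending only on $y(k)$. Given the current state, the law of $y(k)$ depends only on $w(k)$. The times of the reads are determined by the earlier reads.

Consider, for each read, the expected total-variation distance between its conditional law given the earlier reads and the uniform law. By (8), these distances have a finite sum. Successive maximal couplings therefore produce an independent uniform sequence that differs from the sequence of reads in only finitely many places. Finitely many changes do not affect (10), so (10) holds almost surely in the true loop.

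Let $\bar y(j)=\sum_ip_i(e(j),\pi(j))$. Then
$$
x(k)=x(0)+I(k)-\sum_{j<k}(\bar y(j)-r),\qquad I(k)=\sum_{j<k}(R(j)-r)-\sum_{j<k}(y(j)-\bar y(j)).
$$
By (10) and the strong law for bounded martingale differences, $I(k)=o(k)$ almost surely.

Whenever $|x(j)|\ge K$, admissibility says that $\bar y(j)-r$ has the sign of $x(j)$. Counting from the last time before $k$ at which $x$ was below $K$, or from time $0$ if there is none, we get
$$
x(k)\le|x(0)|+K+N+2\max_{j\le k}|I(j)|.
$$
The same bound holds for $-x(k)$. Thus $x(k)=o(k)$. Since $\sum_{j<k}y(j)=\sum_{j<k}R(j)+x(0)-x(k)$, part (a) follows.

**Step 3: ergodicity of the ideal loop.** Let the ensemble be forgetful. Choose $\eta>0$ so that both strict inequalities in the definition of admissibility hold with margin $\eta$. By (10), there is $L$ such that $|\sum_{k<L}(\mathbb ER(k)-r)|\le\eta L/2$ from every state.

If $x(0)\ge K+NL$, the signal equals $1$ for $L$ steps, and $\mathbb E[x(L)-x(0)]\le-\eta L/2$. The symmetric statement holds for negative $x(0)$. The increments of $x$ are bounded by $N$. So, for a sufficiently small $a\in(0,\delta/(8N)]$, the function $V=e^{a|x|}$ satisfies
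$$
\bar P^LV\le\kappa V+C_0,\qquad \kappa<1.
$$

For the minorisation, note that any prescribed sequence of demands and reads over $n$ steps has probability at least $(\delta^N/4)^n$. The demand $y=R$ leaves $x$ unchanged. When $v_1=0$, the demand $R+1$ lowers $x$ by one. When $v_1=1$, the demand $R-1$ raises it by one. Both digits occur among the $r_j$.

From any state with $|x|$ below a given bound, we can therefore reach, in bounded time, the configuration
$$
x=0,\qquad v=(r_1,r_2,\dots),\qquad t=T-1.
$$
We can return to it in $T$ steps or in $2T+1$ steps, and hence in any sufficiently large number of steps.

Finish with one fixed return path of length at least $n_0$. The matrices $M_y(\pi)$ have no zero row, so the product along this path has a positive column. Thus, for every large $n$, one fixed state is reached in exactly $n$ steps, with probability bounded below on the given sublevel set of $V$.

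Apply Proposition 4 to a large power of $\bar P^L$, and use $\bar PV\le e^{aN}V$ for the intermediate times. We obtain a $\bar P$-invariant probability measure $\bar\nu$ with $\bar\nu V<\infty$ and
$$
\|\bar P^k(w,\cdot)-\bar\nu\|_V\le Ce^{-ck}V(w). \tag{11}
$$

**Step 4: comparison with the true loop.** Let $\nu_k$ be the law of $w(k)$ in the true loop. If $(u_1,u_2)(k)$ were uniform and independent of $w(k)$, then $\nu_{k+1}$ would equal $\nu_k\bar P$. By (8), the signed measure $\nu_{k+1}-\nu_k\bar P$ therefore has total variation at most $Ce^{-\delta k/4}$.

This measure is carried by $\{|x|\le|x(0)|+N(k+1)\}$. Since $aN\le\delta/8$,
$$
\|\nu_{k+1}-\nu_k\bar P\|_V\le Ce^{-\delta k/8}V(w(0)).
$$
It also has total mass zero, so by (11) its images under $\bar P^j$ decay exponentially in $j$. Telescoping gives
$$
\|\nu_k-\bar\nu\|_V\le Ce^{-ck}V(w(0)). \tag{12}
$$
This yields the second inequality in (1).

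Let $\mu$ be the product of $\bar\nu$ and the uniform measure on $\Omega$. Truncating $u$ to $m$ digits changes a Lipschitz function $f$ by at most $3^{-m}\|f\|$. Combining this with (8) and (12) yields the first inequality in (1), with exponential $\rho$. The operator $P$ preserves bounded Lipschitz functions, so the limit $\mu$ is invariant.

Finally, let $f=p_i(e,\pi)-\mu p_i$, and write $f(k)$ for its value at time $k$. By (1), $|\mathbb E[f(j)f(k)]|\le Ce^{-c|k-j|}$ from any fixed initial state. As $f$ is bounded, its time averages tend to zero almost surely. The differences $y_i(k)-p_i(e(k),\pi(k))$ are bounded martingale differences, so the time average of $y_i$ tends to $\mu p_i$. ∎

The two theorems meet at the same threshold.

**Corollary 8.** *Let $r\notin\mathbb Z$, $\delta N<r<(1-\delta)N$ and $\lambda_0>0$. Consider regulators that give zero steady-state error for all $\delta$-admissible ensembles, and a summably ergodic loop for all forgetful ones among them. Such a regulator with $\lambda\le\lambda_0$ exists if and only if $\lambda_0>1$.*

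*Proof.* For sufficiency, take $T$ large in Theorem 7. For necessity, apply Theorem 5 to the nominal probabilities $p_i(\pi)=r/N+\kappa\tanh\pi$, with $\kappa>0$ small. All ensembles sufficiently close to this one are $\delta$-admissible. ∎

## 5 Illustrations and Discussion

Consider the fleet of hybrid vehicles in [1], with each engine on or off and a non-integer target for the number of running engines. A windowed maximum followed by a lag controller has $\lambda\le1$. By Theorem 5, if this loop is summably ergodic for a memoryless fleet, then there are arbitrarily small perturbations of the fleet for which it misses the target.

The same holds for any contractive non-linear filter followed by a PI controller. Such a design may regulate the *filtered* demand exactly and be summably ergodic. It cannot then also regulate the true demand robustly.

Equation (7) explains why. A plain integrator satisfies $x(k)\equiv x(0)+kr\pmod1$, so it contains a clock that never forgets its starting phase. Steps 1 and 2 of the proof of Theorem 5 find the same clock in any robustly exact design whose signal is predictable from past signals and demands.

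The assumption $r\notin\mathbb Z$ is needed. For integer $r$, the integer-valued integrator with no filter has $\lambda=1$. Steps 2 and 3 of the proof of Theorem 7, with $R\equiv r$, show that it has both properties.

Determinism is also needed. Given an external source of fair bits, one can simply implement the ideal loop. An autonomous pseudo-random generator is no substitute, because its state remains deterministic and cannot converge in law to a non-trivial measure. This is why the demands are mixed into $u$.

The unlimited precision of $u$ is essential too, since (2) is impossible when $\mathbb X$ is discrete. A digital regulator with a fixed word length, integer counters and no noise source can therefore satisfy at most one of the two hypotheses of Theorem 5.

## 6 Conclusions

For on–off agents, a non-integer reference and deterministic Lipschitz regulators, robust zero steady-state error and unique ergodicity at a summable rate can be combined exactly when the regulator is allowed to expand. Incremental stability, on which the guarantees in [1–3] are modelled, excludes the combination.

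Two questions remain open. We do not know whether Theorem 5 holds under attractivity alone, with no rate. Theorem 7 holds for almost every key, and we have not exhibited an explicit one.

## References

1. V. Kungurtsev, J. Marecek, R. Ghosh, R. Shorten. On the ergodic control of ensembles in the presence of non-linear filters. arXiv:2112.06767.
2. A. R. Fioravanti, J. Mareček, R. N. Shorten, M. Souza, F. R. Wirth. On the ergodic control of ensembles. *Automatica* 108 (2019), 108483.
3. J. Mareček, M. Roubalík, R. Ghosh, R. N. Shorten, F. R. Wirth. Predictability and fairness in load aggregation and operations of virtual power plants. arXiv:2110.03001.
4. B. A. Francis, W. M. Wonham. The internal model principle of control theory. *Automatica* 12 (1976).
5. M. I. Gordin. The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10 (1969).
6. M. Aizenman, S. Goldstein, J. L. Lebowitz. Bounded fluctuations and translation symmetry breaking in one-dimensional particle systems. *J. Stat. Phys.* 103 (2001).
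7. M. Brin, A. Katok. On local entropy. In *Geometric Dynamics*, Lecture Notes in Math. 1007, 1983.
8. C. Briat, A. Gupta, M. Khammash. Antithetic integral feedback ensures robust perfect adaptation in noisy biomolecular networks. *Cell Systems* 2 (2016).
9. B. Barak, S. Halevi. A model and architecture for pseudo-random generation with applications to /dev/random. *ACM CCS*, 2005.
10. R. Impagliazzo, L. A. Levin, M. Luby. Pseudo-random generation from one-way functions. *STOC*, 1989.
11. B. Barak, R. Shaltiel, E. Tromer. True random number generators secure in a changing environment. *CHES*, 2003.
12. J. Kamp, A. Rao, S. Vadhan, D. Zuckerman. Deterministic extractors for small-space sources. *J. Comput. System Sci.* 77 (2011), 191–220.
13. Y. Dodis, V. Vaikuntanathan, D. Wichs. Extracting randomness from extractor-dependent sources. *EUROCRYPT*, 2020.
14. M. Hairer, J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.
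15. B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.
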